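# How Many Frames Does Additive Subspace Clustering Need? Near-Matching Bounds for Fractional Brownian Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study identifiability in the additive subspace clustering model of Yuan & Li when the data points are trajectories. We consider $m$ noiseless, well-conditioned fractional Brownian trajectories with Hurst index $H$, observed in $p$ frames. They are linearly independent once $p\ge m$. We show that data-dependent increasing transformations, with slopes within any fixed tolerance of one, can make them exactly dependent until $p\approx m^{1/(1-H)}$. Beyond this point no strictly monotone transformations can. Both bounds hold with high probability and agree up to logarithmic factors. To the same accuracy, we determine the effect of the slope tolerance and of the number of linear spline basis functions. As a consequence, we obtain Brownian data in $d$-dimensional clusters of $d+1$ points for which, with nearly $d^2$ frames, almost every balanced partition fits the additive model exactly.

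## 1 Introduction

This paper concerns the ambient dimension needed to cluster points that lie on a union of subspaces only after unknown nonlinear transformations. Yuan & Li [21] proposed this model, together with the algorithm SASC, and applied it to motion segmentation. In that application a data point is a trajectory, and its coordinates are successive frames. We show that dependence between frames can change the answer by a polynomial factor.

### 1.1 Problem Setup and Motivation

The data are $y_1,\dots,y_n\in\mathbb R^p$. In the noiseless additive model there are univariate functions $f_i$, applied entrywise, such that the points $f_i(y_i)$ lie on $K$ subspaces of dimension $d$ and

$$f_i(y_i)=\sum_{j\ne i}\theta_{ij}f_j(y_j),\tag{1}$$

where the sum runs over the cluster of $i$. SASC expands each function in about $q$ basis functions. To obtain convex programs, it then *decouples* the equations, so that the functions may change from one equation to the next. Its similarity matrix $W$ has the *additive subspace detection property* if every row has a nonzero off-diagonal entry and every such entry joins two points of one cluster.

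The guarantees in [21] assume that the expanded features are incoherent. The authors note that their bounds in $p$ are not optimal, and name dependence between coordinates as the obstacle [21, Remark 5]. This suggests two questions. How many frames are needed if we assume only that the underlying motions are well separated? Does it help to know that the $f_i$ are increasing, or even nearly linear?

### 1.2 Our Contribution

We answer both questions for fractional Brownian trajectories. Take $m$ of them whose correlation matrix has least eigenvalue bounded below. Allow linear splines with $q$ pieces and slopes in $[1-\delta,1+\delta]$, where $\delta\le1/2$. Up to powers of $\log(np)$, spurious exact relations of the form (1) disappear at

$$p^*=m+\min\big\{\delta^2mq,\ (\delta^2m)^{1/(1-H)}\big\}.\tag{2}$$

For arbitrary strictly monotone functions the threshold is $m^{1/(1-H)}$. By comparison, $O(m\log m)$ coordinates suffice when all entries are i.i.d. and continuously distributed.

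Two examples, with $q$ large, turn this into limits on clustering.

- For simplex clusters of $d+1$ points, no algorithm can guarantee the detection property for all exact models with substantially fewer than $d^{1/(1-H)}$ frames.
- For polynomially many clusters of $2d$ well-spread points, with $d$ large, $4d$ frames determine most of each cluster in the monotone model (1). Yet the decoupled equations have sparse exact solutions on the wrong cluster until $p\approx d^{1/(1-H)}$.

Our transformations depend on the data, as (1) permits. The lower bounds therefore concern identifiability. They do not apply to procedures that also assume an exactly Gaussian law for the transformed points.

### 1.3 Notation and Outline

**Notation.** We assume $n,p\ge2$ and put $L=\log(np)$. The Euclidean norm is $\|\cdot\|$, and $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$. Positive constants $c,C$ depend only on $H$ and on the conditioning parameter $\kappa$ defined below. Constants $c_H,C_H$ depend only on $H$.

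**Outline.** Related work is discussed in §2. The model and the theorems are in §3, and the clustering examples in §4. We conclude in §5. The appendices contain the proofs of the theorems.

## 2 Prior Work

Sparse subspace clustering is due to Elhamifar & Vidal [5]. Soltanolkotabi & Candès [18] analyzed it geometrically, and Wang et al. [19] discuss noiseless identifiability. In this linear theory, a generic set of at most $p$ points has no spurious relation.

The least rank attainable by monotone transformations of the columns is called the monotone rank. Lienkaemper [11] bounds it using sign rank and oriented matroids. Related worst-case dimension bounds are known for Euclidean preferences [2].

The work closest to our upper bound counts the orderings realized in a fixed subspace: see Cover [4] and Kabluchko, Vysotsky & Zaporozhets [9]. Such counts give probabilities when the orderings are uniformly distributed, which is false for trajectories. We recover uniformity within hidden groups of frames, using a discrete Gaussian convolution familiar from lattice cryptography [13]. We handle unknown subspaces by combining the counting methods of Zaslavsky [22] and Warren [20].

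Our construction is a quantitative superposition theorem with random inner functions. Kahane [10] proved Kolmogorov's theorem for Baire-generic inner functions, and Ismailov [8] surveys exact representation criteria. Here the outer functions must also have small Lipschitz constants. We use local nondeterminism [16], Ciesielski's expansion of Hölder functions [3] and Maurey's sampling argument [15].

In econometrics, Phillips [14] studied spurious linear regression on many independent Brownian motions. Nonlinear and monotone relations between nonstationary series are estimated in [6,1]. We know of no earlier superlinear threshold for exact monotone relations between trajectories.

## 3 Spurious Additive Relations

We define the model in §3.1, construct spurious relations in §3.2, and show in §3.3 that the construction is nearly optimal.

### 3.1 Trajectory Model

Fix $H\in(0,1)$. A fractional Brownian motion (fBm) is a centered Gaussian process $b$ with $b(0)=0$ and $\mathbb E(b(t)-b(s))^2=|t-s|^{2H}$. Brownian motion is the case $H=1/2$. Let $\mathbf b$ be a vector of independent fBms, let $a_1,\dots,a_n$ be fixed unit vectors, and set

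$$y_i(t)=\langle a_i,\mathbf b(t)\rangle,\qquad t=1,\dots,p.$$

**Definition 1.** For $0<\kappa\le1$, a set $S$ of indices is *$\kappa$-conditioned* if the Gram matrix of $(a_i)_{i\in S}$ is at least $\kappa I$.

Put $\Lambda=10\sqrt L$ and $R=2\Lambda p^H$. With high probability all entries of the data lie in $[-R,R]$. Divide this interval into $q$ cells of width $w=2R/q$, and extend the outer cells to infinity.

Let $\mathcal F_q$ be the space of continuous functions that are affine on each cell. The interpolants of the first $q+1$ cosines form a uniformly bounded orthogonal basis on $[-R,R]$, of the kind used in [21]. Let $\mathcal F_\infty$ be the space of all functions. For $1\le q\le\infty$ and $0<\delta\le1/2$, define

$$\mathcal F_q(\delta)=\{f\in\mathcal F_q:\mathrm{Lip}(f-\mathrm{id})\le\delta\},\qquad q_*=\min\{q,p^H\}.$$

### 3.2 A Lower Bound

**Theorem 1.** *Let $k\ge1$ be an integer, and fix a $\kappa$-conditioned set $S$ of size*

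$$m\ge Ck\,\delta^{-2}L^{7/2}\,p/q_*.$$

*With probability at least $1-(np)^{-5}$, there are $f_i\in\mathcal F_q(\delta)$ and signs $\theta_i\in\{\pm1\}$ such that $\sum_{i\in S}\theta_if_i(y_i)=0$ and $\operatorname{rank}[f_i(y_i)]_{i\in S}\le m-k$.*

Appendix A contains the proof.

*Remark 1.* Yuan & Li observe that constant functions make their model unidentifiable. The relations in Theorem 1 have no such degeneracy: all coefficients have modulus one, and all slopes are close to one. Heuristically, a trajectory ranges over $p^H$ step lengths, and each offers one adjustable slope. This gives $mp^H$ unknowns for $p$ equations.

### 3.3 Matching Upper Bounds

The first converse places no restriction on the slopes.

**Theorem 2.** *With probability at least $1-(np)^{-5}$, every $\kappa$-conditioned set $S$ of size $m\le p/2$ and all strictly monotone $f_i\in\mathcal F_q$ satisfy*

$$\operatorname{rank}[f_i(y_i)]_{i\in S}\ \ge\ m-C_H\,\kappa^{-1/2}L^2\,mq_*/p.$$

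Appendix B contains the proof.

*Remark 2.* Take $q=\infty$ and $p\ge2m$. Up to logarithmic factors and rounding, monotone transformations can lower the rank by $m/p^{1-H}$ and no more. Transformations with slopes in $[0.99,1.01]$ already attain this.

The second converse shows that the factor $\delta^{-2}$ in Theorem 1 is needed for $k=1$.

**Theorem 3.** *With probability at least $1-(np)^{-5}$, the following holds for every $\kappa$-conditioned set $S$ whose size $m$ satisfies*

$$p\ge CL^2m(1+\delta^2q_*).$$

*For all $f_i\in\mathcal F_q(\delta)$, the vectors $f_i(y_i)$, $i\in S$, are linearly independent.*

Appendix C contains the proof.

*Remark 3.* A relation always exists when $p<m$, so Theorems 1 and 3 give (2). For Brownian data and $q=\infty$, the threshold is nearly linear for $\delta\lesssim m^{-1/4}$ and grows as $\delta^4m^2$ after that.

## 4 Examples

Take $K\ge2$ clusters of $N$ points each. Their vectors $a_i$ lie in mutually orthogonal $d$-dimensional subspaces, so the clusters move independently.

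Call a partition into $K$ groups of size $N$ *exact* for a class of functions if some choice of the $f_i$ in that class has two properties: each transformed group spans at most $d$ dimensions, and (1) holds within each group.

### 4.1 Minimal Clusters

Let $N=d+1$, and let the $a_i$ of each cluster be the vertices of a regular simplex centered at the origin.

**Corollary 1.**

*(a) If $p/q_*\le c_H\delta^2d/L^{7/2}$, then with probability at least $1-(np)^{-2}$, all but a fraction $(np)^{-2}$ of the partitions are exact for $\mathcal F_q(\delta)$.*

*(b) Let $0<\epsilon<1$ and $p/q_*\ge C_H\epsilon^{-1/2}L^2d$. With probability at least $1-(np)^{-5}$, in every partition that is exact for the strictly monotone functions in $\mathcal F_q$, each group has fewer than $\epsilon d$ points outside some single cluster.*

*Proof.* The Gram matrix of $j$ simplex vertices has least eigenvalue $(d+1-j)/d$.

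For (a), fix a partition and split each group into two nearly equal halves. Each half is $1/2$-conditioned. Apply Theorem 1 to both halves and add the two relations. The partition thus fails to be exact with probability at most $2K(np)^{-5}\le(np)^{-4}$. Markov's inequality finishes the proof.

For (b), a group with at least $\epsilon d$ points outside every cluster is $\epsilon$-conditioned. By Theorem 2 its transformed rank is $d+1$. ∎

Part (a) limits every algorithm. Given an output $W$, choose $j\ne1$ with $w_{1j}\ne0$; if there is none, detection fails. Points $1$ and $j$ share a group in a fraction $d/(n-1)<1/K$ of the partitions. Hence $W$ violates the detection property for a fraction at least $1-1/K-o(1)$ of the partitions that explain the data exactly.

### 4.2 The Cost of Decoupling

Let $N=2d$ and $1/d\le\epsilon\le1/5$. Assume that every set of at most $(1-\epsilon)d$ points of a cluster is $\kappa$-conditioned.

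For fixed $\epsilon$ and large $d$, such clusters exist with $\kappa$ depending only on $\epsilon$. Indeed, for $t\ge1$, a $d\times\lfloor(1-\epsilon)d\rfloor$ standard Gaussian matrix has least singular value below $\epsilon\sqrt d/(et)$ with probability at most $t^{-\epsilon d}$ [7, Proposition 10.4]. Draw $2d$ Gaussian vectors, take $t=8^{1/\epsilon}$, sum over at most $4^d$ subsets, and normalize.

**Corollary 2.** *Each of the following holds with probability at least $1-(np)^{-4}$.*

*(a) Suppose $p\ge4d$ and $p/q_*\ge CL^2/\epsilon$. In every partition that is exact for the strictly monotone functions in $\mathcal F_q$, each group has fewer than $3\epsilon d$ points outside some single cluster.*

*(b) Suppose $p/q_*\le c\delta^2d/L^{7/2}$. Every point has an exact representation (1) by $\lfloor d/2\rfloor$ points of another cluster, with functions in $\mathcal F_q(\delta)$ that may depend on the point represented.*

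*(c) Suppose $p/q_*\ge CL^2d$. No point has a representation (1) by at most $(1-\epsilon)d$ points of other clusters with strictly monotone functions in $\mathcal F_q$.*

*Proof.* Parts (b) and (c) follow from Theorems 1 and 2, applied to the point together with its regressors.

For (a), suppose a group violates the conclusion. Put $d'=\lfloor(1-\epsilon)d\rfloor$, so that $d'\ge(1-2\epsilon)d\ge3\epsilon d$. From each cluster that contributes more than $d'$ points to the group, keep only $d'$. Either all $2d$ points remain, or at least $d'+3\epsilon d\ge(1+\epsilon)d$ do. The remaining set is $\kappa$-conditioned, and the transformations lower its rank by at least $\epsilon d$. This contradicts Theorem 2. ∎

When $p\ge d$, the false representations in (b) are sparser than every linear representation within the true cluster. For Brownian data with $q\ge\sqrt p$, fixed $\delta$ and $\epsilon$, and polynomially many clusters, (a) and (b) hold together from $4d$ frames to nearly $d^2$ frames. In this range, decoupling introduces false representations on data that the original model clusters almost correctly.

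## 5 Conclusions

For noiseless, well-conditioned fractional Brownian trajectories, we located the number of frames at which spurious monotone relations disappear, up to logarithmic factors. The threshold is superlinear, and its exponent is unbounded as $H\to1$. Monotonicity caps the effective number of basis functions at about $p^H$, and a fixed bound on the slopes gains only logarithmic factors more. The exact powers of the logarithms remain open, as does the threshold for uniqueness of the entire partition.

## A Proof of Theorem 1

We prepare the proof with three lemmas. If $q=\infty$, replace it by $\lceil p^H\rceil$. Extend the trajectories to $P$ frames, where $P$ is the power of two in $[p,2p)$. A relation on $P$ frames restricts to one on $p$ frames.

For $z\in\mathbb R^P$, put $z(0)=0$ and

$$\|z\|_H=\max_{0\le s<t\le P}\frac{|z(t)-z(s)|}{(t-s)^H}.$$

By the Gaussian tail bound, any $n$ fBms $b_i$, independent or not, satisfy

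$$\Pr\big(\max_i\|b_i\|_H>\Lambda/2\big)\le4np^2e^{-25L/2}\le(np)^{-10}.\tag{3}$$

Write $\langle\nu,z\rangle=\sum_{t=1}^P\nu_tz(t)$. Let $\phi_I$ be the hat function supported on an interval $I$, with height one at its midpoint.

**Lemma 1.** *There is $c_H\in(0,1]$ such that, for an fBm $b$, any $\nu\in\mathbb R^P$ and any finite family of consecutive intervals $I\subset[0,\infty)$ of length $\tau$,*

$$\operatorname{Var}\langle\nu,b\rangle\ge c_H^2\,\tau^{2H}\sum_I\langle\nu,\phi_I\rangle^2.$$

*Proof.* Put $\tilde\nu(\omega)=\sum_t\nu_t(e^{i\omega t}-1)$. By the spectral representation of fBm, the variance is a constant multiple of $\int|\tilde\nu|^2|\omega|^{-1-2H}d\omega$.

Let $\alpha_I=\langle\nu,\phi_I\rangle$ and $\psi=\sum_I\alpha_I\phi_I$. Since $\psi(0)=0$, Fourier inversion and Cauchy–Schwarz give

$$\Big(\sum_I\alpha_I^2\Big)^2=\langle\nu,\psi\rangle^2\le C_H\operatorname{Var}\langle\nu,b\rangle\int|\hat\psi(\omega)|^2|\omega|^{1+2H}d\omega.$$

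We have $|\hat\psi(\omega)|=\tau|\hat\phi_{[0,1]}(\tau\omega)|\,|\alpha(\tau\omega)|$, where $\alpha$ is the trigonometric polynomial with coefficients $\alpha_I$. Also

$$|\hat\phi_{[0,1]}(\omega)|^2|\omega|^{1+2H}\le C_H(1+|\omega|)^{2H-3}.$$

The $2\pi$-periodization of the right side is bounded because $H<1$. By Parseval's identity, the last integral is at most $C_H\tau^{-2H}\sum_I\alpha_I^2$. ∎

The next lemma shows that a single trajectory can reproduce any target on average.

**Lemma 2.** *Let $x=\sqrt\kappa\,b+h$, where $b$ is an fBm and $h$ is deterministic with $\|h\|_H\le\Lambda/2$. Put $\rho=cL^{-1/4}\sqrt{q_*/p}$. For every $z\in\mathbb R^P$ there is $u\in\mathcal F_q$, depending measurably on $(x,z)$, such that*

$$u(0)=0,\qquad \mathrm{Lip}(u)\le\|z\|_H/\rho,\qquad \mathbb E\,u(x)=z.$$

*Proof.* Let $e_j(v)$ be the integral from $0$ to $v$ of the indicator of cell $j$, so that $\sum_je_j(v)=v$. Consider the convex set of vectors $\mathbb E\sum_j\gamma_j(x)e_j(x)$, where the $\gamma_j:\mathbb R^P\to[-1,1]$ are measurable. Its support function is

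$$\Phi(\nu)=\mathbb E\sum_j|\langle\nu,e_j(x)\rangle|.$$

We will prove that

$$\Phi(\nu)\ge2\rho\max_{\|z\|_H\le1}\langle\nu,z\rangle\quad\text{for all }\nu.\tag{4}$$

By separation, the closure of the convex set then contains the ball $\|z\|_H\le2\rho$. The set itself therefore contains the ball of radius $\rho$. This ball is a polytope. Choose $\gamma$ at its vertices and interpolate over a fixed triangulation to get a measurable choice. Scaling gives the lemma.

*Step 1: separating scales.* For $\tau=2,4,\dots,P$, let $\mathcal D_\tau$ consist of the dyadic subintervals of $[0,P]$ of length $\tau$. Let $\mathcal D_{2P}=\{[0,2P]\}$. Successive midpoint interpolation gives $z=\sum_Iz_I\phi_I$ on $\{0,\dots,P\}$, with $|z_I|\le|I|^H\|z\|_H$. Hence

$$\max_{\|z\|_H\le1}\langle\nu,z\rangle\le\sum_\tau V_\tau,\qquad V_\tau=\tau^H\sum_{I\in\mathcal D_\tau}|\langle\nu,\phi_I\rangle|.\tag{5}$$

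*Step 2: resampling one scale.* Fix $\tau$. By Lemma 1, we can realize

$$b=b^0+c_H\tau^H\sum_{I\in\mathcal D_\tau}g_I\phi_I,$$

where the $g_I$ are i.i.d. standard Gaussians independent of $b^0$. Obtain $x'$ from $x$ by replacing the $g_I$ with independent copies $g_I'$. Put

$$D_{I,j}=\sum_{t\in I,\ 1\le t\le P}\nu_t\big(e_j(x(t))-e_j(x'(t))\big).$$

Endpoints of $I$ contribute nothing. Exchanging $g_I$ and $g_I'$ negates $D_{I,\cdot}$ and leaves the other intervals unchanged. The triangle and Khintchine inequalities therefore give

$$2\Phi(\nu)\ge\mathbb E\sum_j\Big|\sum_ID_{I,j}\Big|\ge\frac1{\sqrt2}\,\mathbb E\sum_j\Big(\sum_ID_{I,j}^2\Big)^{1/2}.$$

Let $M_I$ be one plus the number of $I'\ne I$ such that $D_{I,j}D_{I',j}\ne0$ for some $j$. Applying Cauchy–Schwarz to the nonzero terms in cell $j$ gives

$$\Big(\sum_ID_{I,j}^2\Big)^{1/2}\ge\sum_IM_I^{-1/2}|D_{I,j}|.$$

Moreover $\sum_jD_{I,j}=\sqrt\kappa\,c_H\tau^H(g_I-g_I')\langle\nu,\phi_I\rangle$. Thus

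$$\Phi(\nu)\ge c\,\tau^H\sum_I|\langle\nu,\phi_I\rangle|\ \mathbb E\big[M_I^{-1/2}|g_I-g_I'|\big].\tag{6}$$

*Step 3: bounding overlaps.* By (3), the event $\mathcal E=\{\|x\|_H,\|x'\|_H\le\Lambda\}$ has probability at least $0.99$. On $\mathcal E$ both paths stay in $[-R,R]$. They agree at the left endpoint $s_I$ of each interval. So on $\mathcal E$, an interval $I'$ is counted in $M_I$ only if

$$|x(s_I)-x(s_{I'})|\le2\Lambda\tau^H+w.$$

The difference $x(s_I)-x(s_{I'})$ is Gaussian with standard deviation $\sqrt\kappa\,|s_I-s_{I'}|^H$. Bounding its density and summing over $I'$ yields

$$\mathbb E[M_I1_{\mathcal E}]\le1+C(\Lambda+w\tau^{-H})(4p/\tau)^{1-H}\le C\sqrt L\,\tau^{H-1}p/q_*=:\mu_\tau.$$

Since $\Pr(|g_I-g_I'|<1/2)<0.3$, Markov's inequality shows that $M_I\le10\mu_\tau$ and $|g_I-g_I'|\ge1/2$ hold together with probability at least $1/2$.

Now (6) gives $V_\tau\le C\sqrt{\mu_\tau}\,\Phi(\nu)$. The sum of $\tau^{(H-1)/2}$ over dyadic $\tau$ converges, so (5) implies (4). ∎

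We now pass from averages to exact sums.

**Lemma 3.** *Let $x_1,\dots,x_m$ be independent trajectories of the form in Lemma 2, with $m\ge CL^{7/2}p/q_*$. Fix $z\in\mathbb R^P$. With probability at least $1-(np)^{-9}$, there are $u_i\in\mathcal F_q$ with*

$$\sum_iu_i(x_i)=z,\qquad \mathrm{Lip}(u_i)\le CL^{5/4}\sqrt{p/q_*}\ \|z\|_H/m.$$

*Proof.* Form $T=\lceil\log_2(2P^2)\rceil$ disjoint batches of size $m'=\lfloor m/T\rfloor$. Unused trajectories receive the zero function.

Start with the residual $r=z$. For each trajectory in the next batch, apply Lemma 2 with target $r/m'$. The new residual is $r'=r-\sum_iu_i(x_i)$, summed over that batch.

Given the earlier batches, $(r'(t)-r'(s))/(t-s)^H$ is a sum of $m'$ independent centered variables. Each has sub-Gaussian norm at most $C\sqrt L\,\|r\|_H/(\rho m')$, by the Lipschitz bound and the bound on $h$. The sub-Gaussian tail inequality and a union bound over $s,t$ show that, with probability at least $1-(np)^{-20}$,

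$$\|r'\|_H\le\frac{CL}{\rho\sqrt{m'}}\,\|r\|_H\le\frac12\|r\|_H.$$

After $T$ successful steps, the residual satisfies

$$\|r\|_1\le P^22^{-T}\|z\|_H\le\|z\|_H/2.$$

Every function used has Lipschitz constant at most $\|z\|_H/(\rho m')$.

Run the same procedure, on the same trajectories, for each of the $P$ standard basis vectors. These have $\|\cdot\|_H=1$. All runs succeed with probability at least $1-(np)^{-9}$.

The approximations to the basis vectors form the columns of a matrix $V$ with $\|V-I\|_{1\to1}\le1/2$. Hence $r=V\beta$ for some $\beta$ with $\|\beta\|_1\le\|z\|_H$. Adding the corresponding combination of functions removes the residual exactly. The Lipschitz constants are then at most $2\|z\|_H/(\rho m')$. ∎

*Proof of Theorem 1.* We may split $S$ into $k$ nearly equal parts and find a relation in each. It thus suffices to treat $k=1$ with failure probability $(np)^{-6}$.

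Since $S$ is $\kappa$-conditioned, we can write $y_i=\sqrt\kappa\,b_i+h_i$. Here the $b_i$ are independent fBms, independent of $(h_i)_{i\in S}$, and each $h_i$ is $\sqrt{1-\kappa}$ times an fBm. By (3), we may assume that $\|h_i\|_H\le\Lambda/2$ for all $i$.

Split $S$ into nearly equal halves $S_1,S_2$. By averaging over random signs, choose deterministic signs with $\|\sum_{i\in S_l}\theta_ia_i\|\le\sqrt m$ for $l=1,2$. Put $z_l=-\sum_{i\in S_l}\theta_iy_i$. By (3) again, we may assume that $\|z_l\|_H\le\sqrt m\,\Lambda/2$.

Condition on all the $h_i$ and on $(b_i)_{i\in S_2}$. Lemma 3 gives $\sum_{i\in S_1}u_i(y_i)=z_2$ with

$$\mathrm{Lip}(u_i)\le CL^{7/4}\sqrt{p/(mq_*)}\le\delta.$$

The symmetric argument gives $\sum_{i\in S_2}u_i(y_i)=z_1$. The exceptional events have total probability at most $(np)^{-6}$. The functions $f_i=\mathrm{id}+\theta_iu_i$ satisfy $\sum_{i\in S}\theta_if_i(y_i)=0$. ∎

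## B Proof of Theorem 2

The proof rests on a counting lemma. We use Milnor's bound [12] in the following form: a subset of $\mathbb R^v$ defined by equations of degree at most two has at most $3^v$ connected components.

**Lemma 4.** *Let $1\le k\le m\le p/2$. Partition the positions of a $p\times m$ array into groups of sizes $g_1,g_2,\dots$, and order the groups independently and uniformly at random. The probability that some matrix of rank at most $m-k$ increases strictly along all these orders is at most*

$$2^{-kp/2}\prod_a\binom{g_a+35}{35}.$$

*Proof.* Consider the hyperplanes in $\mathbb R^{p\times m}$ on which two entries of one group are equal. Their $\prod_ag_a!$ open chambers correspond to the choices of orders. A *flat* is an intersection of these hyperplanes, or the whole space.

Put $r=m-k$, and fix $r$ columns that span the others. After permuting columns, the matrices in question form the image of $(U,A)\mapsto[U,UA]$, with $U\in\mathbb R^{p\times r}$ and $A\in\mathbb R^{r\times k}$.

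Set $\Psi(U,A)=[U,UA]+E$. For a small enough matrix $E$, its image still meets every chamber met before. By Sard's theorem, we can also choose $E$ so that $\Psi$ is transverse to all flats.

For a flat $F$, transversality makes $\Psi^{-1}(F)$ empty unless

$$\dim F\ge pm-r(p+k)\ge k(p-m).$$

The set $\Psi^{-1}(F)$ is homeomorphic to a subset of $F\times\mathbb R^{r\times k}$ defined by quadratic equations. It therefore has at most $3^{\dim F+km}$ components. Since $m\le p-m$, in all cases the number of components is at most

$$\beta\,36^{\dim F},\qquad\text{where }\beta=4^{-k(p-m)}.\tag{7}$$

Let $\mathcal B$ be a set of flats of codimension one in $F$. Let $\chi_{\mathcal B}$ be the characteristic polynomial of this arrangement in $F$, and put $\pi(F,\mathcal B)=(-1)^{\dim F}\chi_{\mathcal B}(-36)$. Then $\pi(F,\emptyset)=36^{\dim F}$. For $F'\in\mathcal B$, the deletion–restriction identity [22] reads

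$$\pi(F,\mathcal B)=\pi(F,\mathcal B\setminus\{F'\})+\pi(F',\mathcal B|_{F'}),$$

where $\mathcal B|_{F'}$ consists of the intersections of $F'$ with the other members of $\mathcal B$.

Removing a closed smooth hypersurface with $v$ components from a manifold adds at most $v$ components. Induction on $|\mathcal B|$, starting from (7), now shows that $\Psi^{-1}(F\setminus\bigcup\mathcal B)$ has at most $\beta\,\pi(F,\mathcal B)$ components.

The full arrangement has characteristic polynomial $\prod_at(t-1)\cdots(t-g_a+1)$. So the image of $\Psi$ meets at most $\beta\prod_ag_a!\binom{g_a+35}{35}$ chambers. There are at most $2^m\le2^{k(p-m)}$ choices of spanning columns. Summing over them and dividing by $\prod_ag_a!$ proves the lemma. ∎

With one group per column and $k=1$, Lemma 4 gives the bound for i.i.d. entries quoted in §1.2.

*Proof of Theorem 2.* Fix $S$ and let $Y=[y_i]_{i\in S}$. Lemma 1, applied to unit intervals centered at the frames, shows that $Y$ has covariance at least $\kappa c_H^2I$. We can therefore write

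$$Y=B+\sqrt2\,\sigma G,\qquad 2\sigma^2=\kappa c_H^2,\tag{8}$$

where $G$ is a standard Gaussian matrix independent of $B$. Negating a column preserves rank, so we need only consider increasing functions.

*The case $q\le p^H$.* Matrices of rank at most $m-k$ form a variety of codimension $k(p-m+k)$. Their preimages under increasing splines form a semialgebraic set whose dimension is larger by at most $m(q+1)$. Since $Y$ has a density, almost surely a rank loss of $k$ requires $k(p-m)\le m(q+1)$. This gives $k\le4mq/p$.

*The case $q>p^H$.* Let $\varphi_v$ be the centered Gaussian density of variance $v$, and put $\eta=\sigma/\sqrt L$. For $v\ge\sigma^2/2$ and every real $a$, Poisson summation gives

$$\Big|\eta\sum_{\ell\in\eta\mathbb Z}\varphi_v(\ell-a)-1\Big|\le2\sum_{j\ge1}e^{-\pi^2Lj^2}\le3(np)^{-9}.\tag{9}$$

Given $B$, draw independent labels $\ell_{ti}\in\eta\mathbb Z$ with probabilities proportional to $\varphi_{\sigma^2}(\ell-B_{ti})$. Set $\tilde Y_{ti}=\ell_{ti}+\sigma G'_{ti}$, where $G'$ is a new standard Gaussian matrix. We have

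$$\varphi_{\sigma^2}(\ell-a)\,\varphi_{\sigma^2}(y-\ell)=\varphi_{2\sigma^2}(y-a)\,\varphi_{\sigma^2/2}\big(\ell-\tfrac{y+a}2\big).$$

Applying (9) to each of the $mp$ entries shows that the density of $Y$ is at most twice that of $\tilde Y$.

Call a matrix *bad* if its entries lie in $[-R,R]$ and strictly increasing column transformations can reduce its rank to at most $m-k$. Condition on $B$ and the labels. Group the positions with $|\ell_{ti}|\le2R$ by column and label. The number of groups is at most

$$M=m(4R/\eta+1)\le C_H\kappa^{-1/2}Lmp^H.$$

The entries of $\tilde Y$ are independent, and identically distributed within each group. Their orders are therefore independent and uniform. Each such group contributes a factor of at most $(p+1)^{35}$ in Lemma 4.

Make every remaining position a singleton group, which contributes a factor of $36$. For $\tilde Y$ to be bad, such an entry must have $|G'_{ti}|\ge R/\sigma$. This has probability less than $1/36$, independently of the other entries, which cancels the factor. Therefore

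$$\Pr(Y\text{ is bad})\le2\cdot2^{-kp/2}(p+1)^{35M}.$$

Take $k=\lceil C_H\kappa^{-1/2}L^2mp^{H-1}\rceil$ with a large enough constant. If $k>m$ there is nothing to prove. Otherwise the last bound is at most $(np)^{-10m}$. Sum over all $S$, and use (3) to confine the data to $[-R,R]$. ∎

## C Proof of Theorem 3

We round a relation to a member of a small deterministic family, and then exclude each member. Let $p'=\lfloor p/2\rfloor$ and $\Delta z=(z(2t)-z(2t-1))_{t\le p'}$. Let $\epsilon>0$ be a small constant, chosen below in terms of $H$ and $\kappa$. The hypothesis lets us assume that $p$ is large. By (3), we may assume that $\|y_i\|_H\le\Lambda$ for all $i$.

*Step 1: discretization.* Suppose $\sum_{i\in S}\theta_if_i(y_i)=0$ with $\|\theta\|=1$. Put $Q=\min\{q,(np)^3\}$ and $w=2R/Q$. If $q>Q$, replace each $f_i$ by its interpolant in $\mathcal F_Q(\delta)$. This changes its values on $[-R,R]$ by at most $w$.

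Round $\theta$ to an $(np)^{-2}$-net of the unit sphere, of size at most $(3n^2p^2)^m$. After these changes,

$$\Big\|\Delta\sum_i\theta_if_i(y_i)\Big\|_\infty\le\epsilon.$$

Up to an additive constant, $f_i=(1-\delta)\,\mathrm{id}+\sum_{j\le Q}\gamma_{ij}e_j$ with $0\le\gamma_{ij}\le2\delta$. Here the $e_j$ are defined as in Lemma 2, for $Q$ cells.

*Step 2: sparsification.* Put $\eta=\epsilon^2/(2\delta\Lambda\min\{\Lambda,w\})$. Define $\tilde f_i$ by replacing $\gamma_{ij}$ with $\eta N_{ij}$, where the $N_{ij}$ are independent Poisson variables with means $\gamma_{ij}/\eta$. This replacement is unbiased.

In each coordinate, $\sum_j(\Delta e_j(y_i))^2\le\Lambda\min\{\Lambda,w\}$. So each coordinate of $\Delta\sum_i\theta_i\tilde f_i(y_i)$ has variance at most $\epsilon^2$ under the Poisson sampling. Also

$$\mathbb E\sum_{i,j}N_{ij}\le2\delta mQ/\eta\le J:=1600\,\epsilon^{-2}L\delta^2mq_*.$$

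By Markov's inequality, some outcome satisfies $\sum_{i,j}N_{ij}\le3J$ and

$$\Big\|\Delta\sum_i\theta_i\tilde f_i(y_i)\Big\|\le\epsilon\sqrt{6p'}.\tag{10}$$

There are at most $(mQ+1)^{3J}$ nonnegative integer arrays with sum at most $3J$.

*Step 3: anti-concentration.* Fix $S$, a net point $\theta$ and one such array. Condition on $B$ in (8). Each $\tilde f_i$ has slopes at least $1/2$, so the variables $\tilde f_i(y_i(t))$ are independent with densities at most $C$.

A unit-norm linear combination of independent variables with densities at most $C$ has density at most $\sqrt2\,C$ [17, Theorem 1.2]. The vector in (10) thus has independent coordinates with bounded densities. By the volume of a Euclidean ball, (10) has probability at most $(C\epsilon)^{p'}$. Choose $\epsilon$ so that this is at most $e^{-p}$.

The total probability for sets of size $m$ is at most

$$n^m(3n^2p^2)^m(mQ+1)^{3J}e^{-p}\le e^{-p/2},$$

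by the hypothesis on $p$. Summing over $m$ and adding the probability in (3) completes the proof. ∎
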